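\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Consistency Proof for Spectral Clustering\\
on Multilayer Networks with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCANC algorithm of Zhao, Wang and Li finds communities by combining the
layers of a network with nodal covariates. Their main theorem bounds its
mis-clustering rate under a multilayer stochastic blockmodel. We give a short
proof of this theorem that uses only Markov's inequality and basic linear
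algebra. A single counting lemma controls the edges, the degrees and the
covariates, and no concentration inequality or eigenvector perturbation
theorem is quoted. The proof removes one of the four hypotheses, weakens the
other three, and lowers the constant from 2048 to 144. We also show by a
ten-node example that the companion bound for the SCALC algorithm does not
hold as stated.
\end{abstract}

%-----------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

Network data often record several kinds of interaction among the same $N$
nodes, together with a vector of covariates for each node. Both sources carry
information about the communities to which the nodes belong. Spectral
clustering can use them jointly: it summarizes the data in one $N\times N$
matrix and applies $k$-means to the leading eigenvectors.

For a single network, the mis-clustering rate of this procedure was bounded
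in \cite{rohe}. The sparse case rests on the Laplacian concentration results
of \cite{oliveira,chung}, which were extended to the regularized Laplacian in
\cite{qin}. These arguments use a matrix Bernstein-type inequality for the
edges and a separate Chernoff bound for the degrees. Covariates were added in
\cite{binkiewicz}, which is the closest predecessor of the result studied
here. That analysis also needs concentration of the Gram matrix of the
covariates, and it passes to the eigenvectors through a population
eigendecomposition and the Davis--Kahan theorem \cite{davis}. The recent work
\cite{kusari} follows the same scheme for multi-modal networks.

For multilayer networks, Zhao, Wang and Li \cite{zhao} proposed spectral
clustering on aggregated networks with covariates (SCANC). Their main result,
\cite[Theorem~1]{zhao}, extends the bound of \cite{binkiewicz} and quantifies
the gain from observing $L$ layers. Their main text outlines the same scheme;
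the details are in a supplement that we have not seen.

In this work we prove that theorem from first principles. The simplification
comes from two observations. First, the theorem allows a factor
$\sqrt{\log N}$ in the noise level. At this precision the trace method of
\cite{wigner,furedi} needs no enumeration of walks: it is enough to mark each
step as new or repeated. (The finer count in \cite{lu} removes the factor,
but requires degrees $\gg\log^4N$.) Second, this crude count depends only on
row sums. An adjacency matrix and its degree matrix have the same row sums,
so one calculation covers both. The count also covers the covariates, for
which only scalar variances are then needed. The remaining steps are
deterministic. They are short versions of arguments in
\cite{chung,davis,rohe}, and we prove them in full.

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory}
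states the model and proves the error bound, Theorem~\ref{thm:main}. It ends
with a counterexample to the analogous claim \cite[Theorem~3]{zhao} for a
second algorithm, SCALC. Section~\ref{sec:disc} contains closing comments.

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$, and let $\one$ be the all-ones vector.
Inequalities between vectors are entrywise. The spectral and Frobenius norms
are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_K(\cdot)$ is the $K$-th
largest eigenvalue. We apply $\lambda_K$ only to matrices with nonnegative
spectrum, so ordering by magnitude gives the same value. Throughout,
$\epsilon\in(0,1)$ is fixed and
\[
\theta=\log(8N/\epsilon).
\]

%-----------------------------------------------------------------------
\section{Spectral Clustering on the Aggregated Network}\label{sec:method}

The data are symmetric adjacency matrices
$W(1),\dots,W(L)\in\{0,1\}^{N\times N}$ and a covariate matrix
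$Y\in[-J,J]^{N\times R}$, where $J>0$. Fix tuning parameters
$\alpha,\tau\ge0$. For a symmetric matrix $W$ with nonnegative entries and
degree matrix $D=\diag(W\one)$, the regularized Laplacian is
\[
\phi(W)=(D+\tau I)^{-1/2}\,W\,(D+\tau I)^{-1/2},
\]
with the convention $1/0=0$. It has the same eigenvalues as
$(D+\tau I)^{-1}W$, a nonnegative matrix with row sums at most one. Hence
$\|\phi(W)\|\le1$.

Let $\tilde W=L^{-1}\sum_lW(l)$, $\tilde D=\diag(\tilde W\one)$ and
$\tilde\phi=\phi(\tilde W)$. SCANC forms the positive semidefinite matrix
\[
\Phi=\tilde\phi^{\,2}+\frac{\alpha}{L}YY^\top ,
\]
collects $K$ orthonormal leading eigenvectors in an $N\times K$ matrix $U$,
and clusters the rows of $U$ by $k$-means. As usual in this theory, $k$-means
is solved exactly. Thus the matrix $C$ whose row $C_i$ is the centroid
assigned to node $i$ minimizes $\|U-C\|_F$ among matrices with at most $K$
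distinct rows.

%-----------------------------------------------------------------------
\section{Theoretical Guarantee}\label{sec:theory}

\subsection{The Blockmodel and the Assumptions}

\begin{definition}[MSBM-C, \cite{zhao}]
Fix labels $z\in[K]^N$, and let $Z\in\{0,1\}^{N\times K}$ have $Z_{ik}=1$
exactly when $z_i=k$. In the multilayer stochastic blockmodel with
covariates, the variables $W_{ij}(l)$, $i\le j$, $l\in[L]$, are independent
and $\E W(l)=ZB(l)Z^\top$ for symmetric $K\times K$ matrices $B(l)$. The
entries of $Y$ are independent and $\E Y=ZM$ for a $K\times R$ matrix $M$. A
node $i$ in community $k$ has total covariate variance
$c_k=\sum_r\Var(Y_{ir})$.
\end{definition}

Let $n_k$ be the size of community $k$, and put $\psi=\max_kn_k$,
$\tilde B=L^{-1}\sum_lB(l)$ and $d=\min_i\E\tilde D_{ii}$. The regularized
expected degrees of the nodes and of the communities are
$\Delta=\E\tilde D+\tau I$ and $\Delta_C=\diag(\tilde BZ^\top\one)+\tau I$.
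With $\phi^*=\phi(\E\tilde W)$, the population quantities of \cite{zhao} are
\begin{align*}
\Phi^*&=(\phi^*)^2+\frac{\alpha}{L}\E[YY^\top],\\
\Phi_C^*&=\Delta_C^{-1/2}\tilde BZ^\top\Delta^{-1}Z\tilde B\Delta_C^{-1/2}
          +\frac{\alpha}{L}MM^\top,\\
\tilde w&=\frac8L\sum_{r=1}^R\sum_{i=1}^N
  \Big\{\E[Y_{ir}^2]\sum_{j=1}^N\Var(Y_{jr})+\E[Y_{ir}^4]\Big\}.
\end{align*}
We work under the assumptions
\begin{align}
L(d+\tau)&\ge\theta,\tag{A1}\label{A1}\\
L\tilde w&\ge4N^2J^4\theta,\tag{A2}\label{A2}\\
\lambda_K(\Phi_C^*Z^\top Z)&>3\alpha\max_kc_k/L.\tag{A3}\label{A3}
\end{align}
The signal strength and the noise level are
\[
\lambda=\lambda_K(\Phi^*),\qquad
\delta=\Big(8\sqrt{3/(d+\tau)}+\sqrt{3\tilde w\alpha^2}\Big)\sqrt{\theta/L}.
\]

\subsection{SCANC: Concentration and Consistency}

We begin with the counting lemma. It gives a bound on $\Phi-\Phi^*$ in
Proposition~\ref{prop:conc}. Proposition~\ref{prop:vec} transfers this bound
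to the eigenvectors, and Theorem~\ref{thm:main} transfers it to the clusters.

\begin{lemma}\label{lem:count}
Let $(X_e)$ be finitely many independent, mean-zero, symmetric $N\times N$
random matrices. Suppose that for every sequence of indices,
\begin{equation}\label{eq:dom}
|\tr(X_{e_1}\cdots X_{e_k})|\le
\xi_{e_1}\cdots\xi_{e_k}\,\tr(A_{e_1}\cdots A_{e_k}),
\end{equation}
where $\xi_e\in[0,1]$ is a function of $X_e$, and $A_e$ is a deterministic
$N\times N$ matrix with nonnegative entries. If
\[
A_e\one\le b\one\ \text{ for all }e,\qquad
\sum_e\E[\xi_e^2]A_e\one\le a\one,\qquad a\ge b\theta>0,
\]
then $\|\sum_eX_e\|\le\sqrt{12ab\theta}$ with probability at least
$1-\epsilon/3$.
\end{lemma}

\begin{proof}
Put $X=\sum_eX_e$ and $p=\lfloor\theta\rfloor$, and expand $\E\tr X^{2p}$
over sequences $(e_1,\dots,e_{2p})$. A sequence in which some index occurs
exactly once contributes zero. For any other sequence, the set
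$S\subseteq[2p]$ of positions at which a new index appears has $|S|\le p$.
By \eqref{eq:dom}, independence and $\xi_e\le1$, this sequence contributes at
most
\[
\Big(\prod_{t\in S}\E[\xi_{e_t}^2]\Big)\,
\one^\top A_{e_1}\cdots A_{e_{2p}}\one .
\]
Fix $S$ and sum this expression over all sequences whose new indices appear
at $S$, first over $e_{2p}$, then over $e_{2p-1}$, and so on. A position in
$S$ gives a factor at most $a$. Any other position repeats one of at most $p$
earlier indices, and gives a factor at most $pb$. Since $pb\le a$, the sum is
at most $Na^{|S|}(pb)^{2p-|S|}\le N(pab)^p$. As $1\in S$, there are at most
$4^p/2$ sets $S$. Now $\|X\|^{2p}\le\tr X^{2p}$, so Markov's inequality gives
\[
\Pr\big(\|X\|>\sqrt{12ab\theta}\big)
\le\frac N2\Big(\frac{4pab}{12ab\theta}\Big)^p
\le\frac N2\,3^{1-\theta}\le\frac{3N}{2}\exp(-\theta)<\frac\epsilon3 .
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:conc}
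Under \eqref{A1} and \eqref{A2}, $\|\Phi-\Phi^*\|\le\delta$ with probability
at least $1-\epsilon$.
\end{proposition}

\begin{proof}
\emph{The network.} For $e=(i,j,l)$ with $i\le j$, put $w_e=W_{ij}(l)$. Let
$T_e$ have entry one at $(i,j)$ and $(j,i)$, and zero elsewhere. Take either
$F_e=T_e$ for all $e$, or $F_e=\diag(T_e\one)$ for all $e$. Then
$L^{-1}\sum_ew_eF_e$ is $\tilde W$ or $\tilde D$, respectively. Set
\[
X_e=\frac{w_e-\E w_e}{L}\,\Delta^{-1/2}F_e\Delta^{-1/2},\qquad
\xi_e=|w_e-\E w_e|,\qquad A_e=\frac1L\Delta^{-1}F_e .
\]
By cyclicity of the trace, \eqref{eq:dom} holds with equality. Since
$\E\xi_e^2\le\E w_e$, in both cases
$\sum_e\E[\xi_e^2]A_e\one\le\Delta^{-1}\E[\tilde W]\one\le\one$. By
\eqref{A1}, Lemma~\ref{lem:count} applies with $a=1$ and
$b=1/(L(d+\tau))$. Put $G=\Delta^{-1/2}\tilde W\Delta^{-1/2}$ and
$t_i=(\tilde D_{ii}+\tau)/\Delta_{ii}$. With probability at least
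$1-2\epsilon/3$, the two cases give
\[
\|G-\phi^*\|\le\eta\quad\text{and}\quad\max_i|t_i-1|\le\eta,
\qquad\text{where }\eta=\sqrt{\frac{12\theta}{L(d+\tau)}}.
\]
We have $G_{ij}=\sqrt{t_it_j}\,\tilde\phi_{ij}$, and $\sqrt{t_it_j}$ lies
between $t_i$ and $t_j$. So
$|G_{ij}-\tilde\phi_{ij}|\le\eta\tilde\phi_{ij}$ for all $i,j$, which implies
$\|G-\tilde\phi\|\le\eta\|\tilde\phi\|\le\eta$. As $\tilde\phi$ and $\phi^*$
have norm at most one,
\begin{equation}\label{eq:net}
\|\tilde\phi^{\,2}-(\phi^*)^2\|\le2\|\tilde\phi-\phi^*\|\le4\eta .
\end{equation}

\emph{The covariates.} Let $y_r$ be column $r$ of $Y$, and put
$X_r=y_ry_r^\top-\E[y_ry_r^\top]$ and $b=NJ^2$. Both terms of $X_r$ are
positive semidefinite with norm at most $b$, so $\|X_r\|\le b$. The trace of
an $N\times N$ matrix is at most $N$ times its norm in absolute value, so
\eqref{eq:dom} holds with $\xi_r=\|X_r\|/b$ and $A_r=bI$. For $i\ne j$,
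independence gives
$\Var(Y_{ir}Y_{jr})=\E[Y_{ir}^2]\Var(Y_{jr})+(\E Y_{jr})^2\Var(Y_{ir})$,
while $\Var(Y_{ir}^2)\le\E[Y_{ir}^4]$. Hence
\[
\sum_r\E\|X_r\|^2\le\sum_r\E\|X_r\|_F^2
=\sum_{r,i,j}\Var(Y_{ir}Y_{jr})\le\frac{L\tilde w}{4}.
\]
By \eqref{A2}, Lemma~\ref{lem:count} applies with $a=L\tilde w/(4b)$. With
probability at least $1-\epsilon/3$, it gives
$\|YY^\top-\E[YY^\top]\|\le\sqrt{3L\tilde w\theta}$. Together with
\eqref{eq:net}, this yields
$\|\Phi-\Phi^*\|\le4\eta+(\alpha/L)\sqrt{3L\tilde w\theta}=\delta$.
\end{proof}

The rest of the argument is deterministic. Let $U^*$ hold $K$ orthonormal
leading eigenvectors of $\Phi^*$, and let the orthogonal matrix $\mathcal O$
minimize $\|U-U^*\mathcal O\|_F$.

\begin{proposition}\label{prop:vec}
Under \eqref{A3}, $U^*U^{*\top}=Z(Z^\top Z)^{-1}Z^\top$. If also
$\|\Phi-\Phi^*\|\le\delta$, then
\[
\|U-U^*\mathcal O\|_F^2\le18K\delta^2/\lambda^2 .
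\]
\end{proposition}

\begin{proof}
Since $\Delta^{-1/2}Z=Z\Delta_C^{-1/2}$ and the entries of $Y$ are
independent,
\[
\Phi^*=Z\Phi_C^*Z^\top+\Gamma,\qquad
\Gamma=\frac\alpha L\diag(c_{z_1},\dots,c_{z_N}).
\]
By \eqref{A3}, $Z$ has rank $K$. Both symmetric summands preserve its column
space $\mathcal V$. The first vanishes on $\mathcal V^\perp$, and acts on
$\mathcal V$ as $\Phi_C^*Z^\top Z$ in the basis $Z$. So by \eqref{A3}, the
eigenvalues of $\Phi^*$ exceed $3\|\Gamma\|$ on $\mathcal V$, and they are at
most $\|\Gamma\|$ on $\mathcal V^\perp$. This proves the first claim and
shows that $\|\Gamma\|<\lambda/3$.

Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$, so that
$Q\Phi^*=\Gamma Q$. Write $\Phi U=U\Lambda$ with $\Lambda$ diagonal. By the
min--max principle, each $\Lambda_{kk}\ge\lambda-\delta$. Taking Frobenius
norms in $QU\Lambda=\Gamma QU+Q(\Phi-\Phi^*)U$ gives
\[
(\lambda-\delta)\|QU\|_F\le\frac\lambda3\|QU\|_F+\delta\sqrt K .
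\]
Since $\delta\|QU\|_F\le\delta\sqrt K$, we obtain
$\|QU\|_F\le3\delta\sqrt K/\lambda$. Finally, take a singular value
decomposition $U^{*\top}U=V_1\diag(\sigma_k)V_2^\top$. As
$\sigma_k\in[0,1]$,
\[
\|U-U^*V_1V_2^\top\|_F^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)
=2\|QU\|_F^2 .\qedhere
\]
\end{proof}

By the first claim of Proposition~\ref{prop:vec}, two rows $U_i^*$ and
$U_j^*$ have inner product $1/n_k$ if $z_i=z_j=k$, and zero if $z_i\ne z_j$.
So the rows coincide within a community and are at least $\sqrt{2/\psi}$
apart across communities. In particular, they are their own $k$-means
centroids, and the set of mis-clustered nodes defined in \cite{zhao} is
\[
\mathcal M=\big\{i:\ \|C_i-U_i^*\mathcal O\|_2>\|C_i-U_j^*\mathcal O\|_2
\text{ for some }j\big\}.
\]

\begin{theorem}\label{thm:main}
Under the MSBM-C with \eqref{A1}--\eqref{A3}, with probability at least
$1-\epsilon$,
\begin{equation}\label{eq:main}
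\frac{|\mathcal M|}{N}\le\frac{144\,\psi K}{LN\lambda_K^2(\Phi^*)}
\Big(8\sqrt{3/(d+\tau)}+\sqrt{3\tilde w\alpha^2}\Big)^2
\log\frac{8N}{\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
If $i\in\mathcal M$, then by the triangle inequality $C_i$ is at distance at
least $\frac12\sqrt{2/\psi}$ from $U_i^*\mathcal O$. The matrix
$U^*\mathcal O$ has $K$ distinct rows, so
$\|U-C\|_F\le\|U-U^*\mathcal O\|_F$. On the event of
Proposition~\ref{prop:conc}, Proposition~\ref{prop:vec} therefore gives
\[
\frac{|\mathcal M|}{2\psi}\le\|C-U^*\mathcal O\|_F^2
\le4\|U-U^*\mathcal O\|_F^2\le\frac{72K\delta^2}{\lambda^2}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{zhao}. With
$\bar c=K^{-1}\sum_kc_k$ and $\varkappa=\max_k|c_k-\bar c|$, that result
assumes
\[
L(d+\tau)>3\theta,\qquad L\tilde w>27N^2J^4\theta,\qquad
\lambda_K(\Phi_C^*Z^\top Z)>\alpha(5\varkappa+3\bar c)/L,
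\]
as well as a lower bound on $\lambda$ that we do not need. These conditions
imply \eqref{A1}--\eqref{A3}, because $\max_kc_k\le\bar c+\varkappa$. Its
conclusion is \eqref{eq:main} with 2048 in place of 144 and 12 in place of 8.
Our two propositions likewise imply Propositions 3.1 and 3.2 of \cite{zhao}.
\end{remark}

\subsection{SCALC: A Counterexample}\label{subsec:scalc}

This subsection is not needed for Theorem~\ref{thm:main}. It explains why we
give no proof of the companion bound. The algorithm SCALC replaces $\Phi$ by
\[
\Psi=\frac1L\sum_{l=1}^L\phi^2(W(l))+\frac\alpha LYY^\top .
\]
Suppose that $B(l)$ does not depend on $l$. Then the population matrices of
SCALC are again $\Phi^*$ and $\Phi_C^*$, and \cite[Theorem~3]{zhao} reads as
follows. Put
\[
\delta'=\Big((8+5\sqrt6/2)\sqrt{3/(d+\tau)}+\sqrt{3\tilde w\alpha^2}\Big)
\sqrt{\theta/L},
\]
and assume
\begin{equation}\label{eq:scalc}
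\begin{gathered}
3\theta<d+\tau\le3\tau/2,\qquad L\tilde w>27N^2J^4\theta,\qquad
\lambda\ge2\delta',\\
\lambda_K(\Phi_C^*Z^\top Z)>\alpha(5\varkappa+3\bar c)/L .
\end{gathered}
\end{equation}
The claim is that, with $U$ and $\mathcal M$ computed from $\Psi$,
$|\mathcal M|\le2048\psi K(\delta'/\lambda)^2$ with probability at least
$1-\epsilon$.

\begin{proposition}
Take $K=2$, $(n_1,n_2)=(2,8)$ and $B(l)=\diag(1/2,q)$ with $q=10^{-6}$. Let
$R=1000$, with $Y_{ir}=1$ in the first community and $Y_{ir}=0$ in the
second. Set $\tau=20$, $\alpha=J=1$ and $\epsilon=1/2$. Then
\eqref{eq:scalc} holds for all large $L$, and $\delta'/\lambda\to0$ as
$L\to\infty$. However, SCALC has $\Pr(|\mathcal M|\ge1)\to1$.
\end{proposition}

\begin{proof}
Here $\theta=\log160<5.1$, $d=8q$, $L\tilde w=16000$ and
$\varkappa=\bar c=0$. Moreover,
$\lambda=\lambda_K(\Phi_C^*Z^\top Z)=(8q/(8q+20))^2$ does not depend on $L$,
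while $\delta'\to0$. This proves the first two assertions.

The matrix $\Psi$ is block diagonal. By the law of large numbers it converges
to $\E\phi^2(W(1))=\diag(S_1,S_2)$, with blocks of sizes 2 and 8. With
probability $1/8$, the first community has its one edge and no loops, so
$S_1\succeq I/(8\cdot21^2)$. The second has an edge or a loop with
probability at most $36q$, so $\|S_2\|\le36q<1/(8\cdot21^2)$. Thus, with
probability tending to one, both leading eigenvectors of $\Psi$ are supported
on the first community. The rows of $U$ are then two orthonormal vectors
$u_1,u_2$ and eight zeros.

A partition that keeps $u_1$ and $u_2$ together has $k$-means cost at least
one. A partition that separates them and puts $j$ zeros with $u_1$ has cost
$j/(j+1)+(8-j)/(9-j)$. This is $8/9$ for $j\in\{0,8\}$ and at least one
otherwise. So some node of the first community receives a centroid of length
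$1/9$. The population centroids have lengths $1/\sqrt2$ and $1/\sqrt8$.
Since $1/\sqrt2-1/9>1/\sqrt8+1/9$, this node belongs to $\mathcal M$ for
every choice of $\mathcal O$.
\end{proof}

%-----------------------------------------------------------------------
\section{Discussion}\label{sec:disc}

The error bound for SCANC follows from one moment count and a few lines of
linear algebra. The proof also shows that the density condition \eqref{A1}
and the covariate condition \eqref{A2} have a common origin. Each is the
inequality $a\ge b\theta$ of Lemma~\ref{lem:count}, which ensures that a
repeated step costs no more than a new one. Independence between the network
and the covariates is never used.

SCALC behaves differently because it squares each layer before averaging. The
resulting bias $\E\phi^2(W(l))-\phi^2(\E W(l))$ does not shrink as layers are
added. This effect is known for sums of squared adjacency matrices, and
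\cite{lei} corrects it in that setting. The example in
Section~\ref{subsec:scalc} shows that the bound for SCALC needs a further
hypothesis or a modified algorithm. A correction of the same kind is a
natural candidate.

\end{document}
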